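# A short proof of exact recovery for greedy robust linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Sun, Cheng and Jiang on greedy linear regression with $s$-sparse noise. A single estimate shows that each step finds a new corrupted observation and that the final fit is exact. For a matrix of full column rank satisfying their condition, or a weaker one, the unknown vector is recovered in $s$ iterations from the least squares start and in $s+1$ iterations from any start. An example shows that the zero start can need the extra iteration.

**Keywords:** Greedy method; robust linear regression; sparse noise; exact recovery

## 1. Introduction

Robust linear regression fits a linear model to data in which a few observations may be arbitrarily wrong. We consider the model

$$b=Ax^*+e^*, \tag{1}$$

where $A\in\mathbb R^{M\times N}$ is a known nonzero matrix, $x^*\in\mathbb R^N$ is unknown, and the noise $e^*\in\mathbb R^M$ has at most $s$ nonzero entries. One large entry of $e^*$ can ruin the least squares estimate. A greedy remedy is to discard the observation with the largest residual, fit again, and repeat.

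Sun, Cheng and Jiang [1] study this method. Their main result, [1, Theorem 3.5], asserts that it recovers $x^*$ in $s$ iterations if

$$\frac{\sigma_{\min}^2(A)}{\|A\|_2}>\sqrt{s+1}\,\beta_{s+1}(A^\top), \tag{2}$$

where $\beta_{s+1}(A^\top)$ is the norm of $A^\top$ on $(s+1)$-sparse vectors. Their proof first bounds the error in the noise from below by the error in the regression vector. It then compares residuals by means of an $\ell_1$–$\ell_2$ inequality and a specially weighted test vector, along the lines of the analyses of Orthogonal Matching Pursuit (OMP) in [2, 3].

With the least squares start, the method is the GARD algorithm of Papageorgiou et al. [4]. Their recovery condition involves the relative sizes of the entries of $e^*$, whereas (2) does not. Kallummil and Kalyani [5] note that GARD is OMP applied after projecting out the range of $A$. This leads to a second proof, in which one bounds the restricted isometry constant of the rescaled projector and applies Mo's theorem [3]. The work then lies in that theorem, whose proof uses a weighted polarization identity.

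In this paper, we work only with the error $u=A(x^*-x)$ of the fitted values. If the largest residual occurs at an uncorrupted observation, then it equals an entry of $u$, and that entry bounds every residual. The normal equations then bound $\|u\|_2^2$ by at most $s+1$ small terms, which forces $u=0$. We need no estimate of the error in the noise, no weighted test vector and no theorem on OMP.

The idea of combining the normal equations with a comparison of kept and discarded residuals comes from the analysis of trimmed least squares. See Bhatia, Jain and Kar [6], and Shen and Sanghavi [7], who also track the regression error directly. Those papers prove convergence rates for different algorithms. The induction over the selected indices is the usual one for OMP [2, 3].

Two points in the statement of [1] have to be made precise.

* **Rank.** No method can determine the component of $x^*$ in $\ker A$. Under (2), we recover $Ax^*$ and $e^*$ for any rank, and hence $x^*$ for full column rank.
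* **Starting vector.** The algorithm in [1] does not specify $x^0$. The proof there takes $x^0=0$, but it also uses the normal equations at $x^0$. We prove the count of $s$ iterations when $x^0$ satisfies these equations. For $x^0=0$ that count is false (Section 4.1). We prove that $s+1$ iterations suffice for every $x^0$.

Section 2 recalls the algorithm. Section 3 gives the proof, followed by a sharper constant and a result for Gaussian matrices. Section 4 contains two examples, and Section 5 is a summary.

**Notations**

We write $T=\operatorname{supp}(e^*)$, so that $\sharp T\le s$. For a vector $u$ and an index set $U$, the vector $u_U$ agrees with $u$ on $U$ and is zero elsewhere. As in [1], $\|A\|_2$ is the spectral norm and $\sigma_{\min}(A)$ is the smallest nonzero singular value. A pair $(x,e)$ is called *exact* if $Ax=Ax^*$ and $e=e^*$.

## 2. The greedy methodology

For a set $S\subseteq\{1,\dots,M\}$ of suspected observations, consider the problem

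$$\min_{x,\ \operatorname{supp}(e)\subseteq S}\|b-Ax-e\|_2. \tag{3}$$

This is a least squares fit to the observations outside $S$.

> **Algorithm 1** (greedy regression [1, 4])
>
> **Initialization:** $S^0=\emptyset$, $e^0=0$, and a vector $x^0\in\mathbb R^N$.
>
> **For** $k=0,1,2,\dots$
> 1. Choose $j$ maximizing $|(b-Ax^k-e^k)_j|$.
> 2. Put $S^{k+1}=S^k\cup\{j\}$.
> 3. Let $(x^{k+1},e^{k+1})$ solve (3) with $S=S^{k+1}$.

Ties in steps 1 and 3 may be broken in any way. The *least squares start* is a choice of $x^0$ minimizing $\|b-Ax\|_2$, so that $(x^0,e^0)$ solves (3) with $S=\emptyset$. We need only the normal equations of (3), in the following form.

**Lemma 2.1.** *Let $(x,e)$ solve (3), and put $r=b-Ax-e$ and $u=A(x^*-x)$. Then*

$$\langle u,r\rangle=0,\qquad r_i=0\ \ (i\in S),\qquad r_i=u_i\ \ (i\notin S\cup T). \tag{4}$$

*Proof.* By minimality, $r$ is orthogonal to the range of $A$ and to the coordinate vectors indexed by $S$. This gives the first two statements. The third follows from $r=u+e^*-e$. $\square$

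## 3. Performance analysis

We first express (2) as a bound on how much a vector in the range of $A$ can concentrate on a few coordinates.

**Definition 3.1** ([1], [4]). For an integer $t\ge1$, let

$$\beta_t(A^\top)=\max_{\substack{z\ne0\\ \sharp\operatorname{supp}(z)\le t}}\frac{\|A^\top z\|_2}{\|z\|_2},
\qquad
\delta_t=\max_{\substack{0\ne u\in\operatorname{range}(A)\\ \sharp U\le t}}\frac{\|u_U\|_2}{\|u\|_2}.$$

**Lemma 3.2.** *We have $\delta_t\le\beta_t(A^\top)/\sigma_{\min}(A)$. In particular, (2) implies*

$$(s+1)\,\delta_{s+1}^2<1. \tag{5}$$

*Proof.* Write $u=Ay$ with $y\perp\ker A$, so that $\|y\|_2\le\|u\|_2/\sigma_{\min}(A)$. If $\sharp U\le t$, then

$$\|u_U\|_2^2=\langle A^\top u_U,y\rangle\le\beta_t(A^\top)\,\|u_U\|_2\,\|u\|_2/\sigma_{\min}(A).$$

This proves the first statement. The second follows from $\sigma_{\min}(A)\le\|A\|_2$. $\square$

**Lemma 3.3.** *Assume (5). Let $(x,e)$ solve (3), where $\sharp(S\cup T)\le s+1$, and let $j$ maximize $|(b-Ax-e)_j|$. Then $j\in T\setminus S$, or $(x,e)$ is exact.*

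*Proof.* Take $r$ and $u$ as in Lemma 2.1, and suppose that $j\notin T\setminus S$. By (4), $r_j$ equals $0$ or $u_j$. Hence $|r_i|\le|r_j|\le|u_j|$ for every $i$. Using (4) again, we obtain

$$
\begin{aligned}
\|u\|_2^2=\langle u,u-r\rangle
&=\|u_{S\cup T}\|_2^2-\sum_{i\in T\setminus S}u_ir_i\\
&\le\|u_{S\cup T}\|_2^2+\sum_{i\in T\setminus S}|u_i|\,|u_j|.
\end{aligned}
\tag{6}
$$

Each of $\|u_{S\cup T}\|_2$, $|u_i|$ and $|u_j|$ is at most $\delta_{s+1}\|u\|_2$. The last line is therefore at most $(s+1)\delta_{s+1}^2\|u\|_2^2$, and (5) forces $u=0$. Now $|r_i|\le|u_j|$ gives $r=0$, and so $e^*-e=r-u=0$. $\square$

**Theorem 3.4.** *Assume (2), or only (5). Let $x^*$ be arbitrary and let $e^*$ be any $s$-sparse vector. Then Algorithm 1 has the following properties.*

1. *With the least squares start, $(x^s,e^s)$ is exact.*
2. *With any start, $(x^{s+1},e^{s+1})$ is exact.*

*In particular, if $A$ has full column rank, then $x^s=x^*$ in the first case and $x^{s+1}=x^*$ in the second.*

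*Proof.* Put $k_0=0$ in the first case and $k_0=1$ in the second. For every $k\ge k_0$, the pair $(x^k,e^k)$ solves (3) with $S=S^k$. Also, $\sharp(S^{k_0}\cup T)\le s+1$.

From $k=k_0$ on, as long as $T\not\subseteq S^k$ we have $e^k\ne e^*$, so by Lemma 3.3 the next index lies in $T\setminus S^k$. This leaves $S^k\cup T$ unchanged, so the lemma continues to apply. Thus $T\subseteq S^{k_0+s}$.

Finally, $\sharp S^{k_0+s}\le s+1$ and $T\setminus S^{k_0+s}$ is empty. By Lemma 3.3, $(x^{k_0+s},e^{k_0+s})$ is exact. $\square$

This completes the proof of the main theorem. The remaining results are complements to it.

**Remark 3.5.** One may stop as soon as the residual vanishes. If this happens at some $k\le k_0+s$, then $u=e^k-e^*$ is supported in $S^{k_0+s}$. Since $\delta_{s+1}<1$, we get $u=0$, and the pair is already exact.

**Remark 3.6.** Put $q=\sqrt{s+1}$. With the least squares start, the pair obtained after $\sharp T\le s$ iterations is exact under the weaker condition

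$$\delta_{s+1}^2<\frac{2}{q+1}. \tag{7}$$

By the same induction, it suffices to prove Lemma 3.3 under (7) for $S\subseteq T$. If $j\in S$, then $r=0$, so $u=u_T$, and $\delta_{s+1}<1$ gives $u=0$. If $j\notin T$, put $a=\|u_T\|_2$ and $c=|u_j|$. Since $s=(q-1)(q+1)$, we have $2\sqrt s\,ac\le(q-1)a^2+(q+1)c^2$. Then (6) and the Cauchy–Schwarz inequality give

$$\|u\|_2^2\le a^2+\sqrt s\,ac\le\frac{q+1}{2}(a^2+c^2)\le\frac{q+1}{2}\,\delta_{s+1}^2\|u\|_2^2 .$$

Again $u=0$, and the pair is exact as before.

The route through OMP gives the same constant. A suitable multiple of the projector onto $\operatorname{range}(A)^\perp$ has restricted isometry constant of order $s+1$ at most $\delta_{s+1}^2/(2-\delta_{s+1}^2)$. This is below Mo's threshold $1/q$ exactly when (7) holds. So the estimate (6) loses nothing compared with that route.

We now turn to random matrices.

**Theorem 3.7.** *Let $A$ have independent standard Gaussian entries. If*

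$$M>8(s+1)\bigl(N+8(s+2)\log M\bigr), \tag{8}$$

*then with probability at least $1-2/M$, $A$ has full column rank and satisfies (5).*

*Proof.* We use [8, Theorem II.13]. For an $m\times N$ standard Gaussian matrix and $t>0$, the largest singular value exceeds $\sqrt m+\sqrt N+t$ with probability at most $e^{-t^2/2}$. If $m\ge N$, the $N$-th singular value is below $\sqrt m-\sqrt N-t$ with probability at most $e^{-t^2/2}$.

Take $t^2=2(s+2)\log M\ge s+1$ and $L=\sqrt N+2t$. Apply the first bound to the at most $M^{s+1}$ submatrices formed by $s+1$ rows, and the second to $A$. With probability at least $1-2/M$, we get $\beta_{s+1}(A^\top)\le L$, and the $N$-th singular value of $A$ is at least $\sqrt M-L$.

Since $L^2\le2N+8t^2$, condition (8) gives $\sqrt M>2\sqrt{s+1}\,L$. Thus $\sqrt M-L>\sqrt{s+1}\,L$, and Lemma 3.2 yields (5). $\square$

**Remark 3.8.** A term of order $(s+1)N$ is needed in (8). For full column rank, the projector onto $\operatorname{range}(A)$ has trace $N$ and diagonal entries at most $\delta_1^2$. Hence (5), and therefore (2), forces $M>(s+1)N$. In particular, the Gaussian statement [1, Theorem 3.6] cannot hold as printed, because its hypotheses allow $s=24$ and $M=25N$ with $N$ large. A factor $\sqrt{s+1}$ is dropped in its proof.

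## 4. Numerical examples

Both examples have $N=1$, $s\ge1$ and $T=\{1,\dots,s\}$, and both can be checked by hand.

### 4.1. The starting vector

Let $A=(1,\dots,1)^\top$ with $M>(s+1)^2$. Then $\sigma_{\min}(A)=\|A\|_2=\sqrt M$ and $\beta_{s+1}(A^\top)=\sqrt{s+1}$, so (2) holds. Take $x^*=1$ and $e_i^*=-1$ for $i\in T$. Then $b$ is $0$ on $T$ and $1$ elsewhere.

From $x^0=0$, the first selected index lies outside $T$. For $1\le k\le s$, the set $S^k$ therefore misses an element of $T$. Since $x^k$ is the mean of the $b_i$ with $i\notin S^k$, we have $x^k<1$. So the count $s+1$ in Theorem 3.4 cannot be lowered.

For $s=1$ and $b=(0,1,1,1,1)^\top$, the iterates are as follows.

| Start | $x^0$ | $x^1$ | $x^2$ |
|---|---|---|---|
| least squares | $4/5$ | $1$ | $1$ |
| zero | $0$ | $3/4$ | $1$ |

### 4.2. The constant in (7)

As in Mo's example for OMP [3], we arrange a tie at the first step. Put $q=\sqrt{s+1}$ and $c=q-1$. Let the column $A$ consist of $s$ entries equal to $1$, one entry equal to $c$, and $m$ entries equal to $c\sqrt{q/m}$. Choose $m$ so large that the last entries are at most $\min\{1,c\}$. Then

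$$\|A\|_2^2=s+(q+1)c^2=sq,\qquad \delta_{s+1}^2=\frac{s+c^2}{sq}=\frac2{q+1}.$$

Take $x^*=0$ and $e_i^*=q$ for $i\in T$. The least squares start is $x^0=1$. The residual is $c$ on $T$, is $-c$ at the index $s+1$, and has modulus at most $c$ elsewhere. The algorithm may thus select $s+1$ first. In that case $S^s$ misses an element of $T$, and

$$x^s=\frac{\sum_{i\notin S^s}A_ib_i}{\sum_{i\notin S^s}A_i^2}>0=x^*.$$

With arbitrary tie-breaking, the constant in (7) is therefore the best possible for recovery in $s$ iterations.

## 5. Conclusion

The recovery theorem of [1] follows from the estimate (6), which tests the normal equations against the error in the fitted values. Under (2), or the weaker condition (5), the greedy method is exact after $s$ iterations from the least squares start and after $s+1$ iterations from any start. For the least squares start, the same estimate also gives the sharp condition (7).
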